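# A Converse Separation Theorem for Partially Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which criteria admit a finite-dimensional information state in the finite-horizon control of Markov Decision Processes (MDPs) whose state has an observed component and a hidden component with $n\ge2$ values. A criterion may be any monotone, lower semicontinuous function of the distribution of the total cost. The information state must be one fixed function of the probabilities and costs met so far, the same for all models and horizons, and continuous for each pattern of zero probabilities. We prove that such a state exists if and only if the criterion is a function of the worst-case cost and of finitely many exponential-polynomial moments. Its least dimension lies between $m(n-1)$ and $mn$, where $m$ is an explicit order of the criterion. In this setting, the mixed risk-neutral/minimax criterion requires dimension exactly $2n-1$. The only law-invariant coherent risk measures with a finite-dimensional information state are the convex combinations of expected cost and worst-case cost.

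**Key Words:** Stochastic Control, Information State, Risk-Sensitive Control, Minimax Control, Coherent Risk Measures

## 1 Introduction

A controller that cannot observe the state must summarize its past. For three classical criteria, one number per hidden state is enough. Risk-neutral control uses the conditional distribution of the state [18]. Risk-sensitive control uses an exponentially weighted version of it [2], [10]. Minimax control uses the largest costs compatible with the observations [2], [7].

Coraluppi and Marcus [7] showed that the first and third statistics together solve the mixed risk-neutral/minimax problem, in which expected cost is minimized subject to a bound on worst-case cost. They found that this criterion balances performance and robustness better than the risk-sensitive one, but needs a larger controller. This raises two questions. Is the larger controller unavoidable? And which other criteria have a separation theorem of this kind?

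Sufficient conditions are known. For a general expected utility, Bäuerle and Rieder [4] use the joint conditional distribution of state and accumulated cost, which is infinite-dimensional. Afsardeir et al. [1] obtain a finite-dimensional state for sums of exponentials.

The closest converse results concern fully observed systems. Rowland et al. [17], using [9], show that finite families of expectations that are closed under policy evaluation come from exponential polynomials. Cho et al. [6] extend this to nonlinear statistics under an unbiasedness assumption. Marthe et al. [16] show that, among Wasserstein-continuous criteria, only the risk-neutral and risk-sensitive ones can be optimized by dynamic programming without enlarging the state. These results do not bound what an optimal controller must remember, since such a controller need not evaluate any statistic of the cost. In nonlinear filtering, nonexistence theorems go back to [12].

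We answer both questions for monotone, lower semicontinuous criteria and continuous, model-independent filters. If any such filter of bounded dimension supports optimal control, then so does one built from the minimax filter and finitely many linear filters of risk-neutral or risk-sensitive type, allowing complex and repeated exponents. Otherwise, the dimension must grow linearly with time. The criterion need not be an expectation, convex, continuous or dynamically consistent, and the given filter need not be linear or recursive.

The main device is a test model containing two histories that the filter confuses. All separated policies yield the same cost distribution in this model, while other policies can move that distribution in a known direction. The criterion must therefore be constant in that direction. We combine this with local utility functions, in the spirit of [15] and [5], and with a topological dimension count, as in the theory of continuous sufficient statistics [3].

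Section 2 gives the definitions, and Section 3 proves the characterization. Section 4 applies it to the trade-off between performance and robustness and to coherent risk measures. Section 5 concludes.

## 2 Criteria and Information States

We use the model of [4] with finite sets. The state is a pair $(x_k,y_k)$, where $x_k\in X=\{1,\dots,n\}$ is hidden and $y_k\in Y$ is observed. The control $u_k$ lies in a finite set $U_k$. The dynamics are given by the matrices

$$A_k(y,u,y')[i,j]=pr(x_{k+1}=j,\ y_{k+1}=y'\mid x_k=i,\ y_k=y,\ u_k=u).$$

The cost at time $k<N$ is the $x_k$th entry of a vector $c_k(y_k,u_k)\ge0$. The terminal cost is the $x_N$th entry of a strictly positive vector $c_N(y_N)$. Discounting can be absorbed into the $c_k$.

A *model* consists of these data and a distribution for $(x_0,y_0)$. Only $n$ is held fixed. The MDPs of [7] are the case in which $A_k$ factors into a transition matrix and a diagonal observation matrix, and nothing depends on the previous observation. Our lower bounds refer to the whole class. A *policy* $\mu$ maps each history $h=(y_0,u_0,\dots,y_k)$ to a distribution on $U_k$.

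A *law* is a finitely supported probability distribution on $(0,\infty)$. Let $\lambda^\mu$ be the law of the total cost under $\mu$. For a finitely supported signed measure $g$, write $\langle f,g\rangle=\sum_t f(t)g\{t\}$. We write $\delta_t$ for a point mass and $*$ for convolution. The risk-neutral, risk-sensitive and minimax criteria are

$$E(\lambda)=\langle t,\lambda\rangle,\qquad J^\gamma(\lambda)=\tfrac1\gamma\log\langle e^{\gamma t},\lambda\rangle,\qquad M(\lambda)=\max\operatorname{supp}\lambda .$$

We use $M$ for all nonnegative measures, with $M(0)=-\infty$. Write $\lambda\preceq\lambda'$ if $\lambda(t,\infty)\le\lambda'(t,\infty)$ for all $t$.

A *criterion* is a map $\rho$ from laws to $\mathbb R\cup\{+\infty\}$, and the control problem is to minimize $\rho(\lambda^\mu)$. We call $\rho$ *regular* if:

- **(R1)** $\rho(\lambda)\le\rho(\lambda')$ whenever $\lambda\preceq\lambda'$.
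- **(R2)** $\rho(\lambda)\le\liminf_j\rho(\lambda_j)$ whenever $\lambda_j\to\lambda$ weakly, with all supports in a compact subset of $(0,\infty)$.

The three criteria above are regular. So are value at risk, conditional value at risk, the probability that the cost exceeds a threshold, and the mixed criterion

$$\rho_\eta(\lambda)=\begin{cases}E(\lambda)&\text{if }M(\lambda)\le\eta,\\+\infty&\text{otherwise,}\end{cases}\qquad \eta>0. \tag{1}$$

The classical filters depend on a history only through the probabilities and costs met along it. Accordingly, a *record* of length $k$ is a string

$$\omega=(\pi_0;\ c_0,A_0;\ \dots;\ c_{k-1},A_{k-1}),$$

where $\pi_0$ is a probability vector, $c_l\in\mathbb R_+^n$, and the $A_l$ are substochastic $n\times n$ matrices. In the record of a history, $\pi_0$ is the distribution of $x_0$ given $y_0$, $c_l=c_l(y_l,u_l)$, and $A_l=A_l(y_l,u_l,y_{l+1})$.

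A record determines a vector of measures $\sigma=\sigma_k$ by

$$\sigma_0[i]=\pi_0[i]\,\delta_0,\qquad \sigma_{l+1}[j]=\sum_i A_l[i,j]\ \delta_{c_l[i]}*\sigma_l[i]. \tag{2}$$

This is the unnormalized joint distribution of the hidden state and the accumulated cost.

A *statistic of dimension $d$* is a map $z$ from records to $\mathbb R^d$ that is continuous on each set of records having a given length and given zero patterns in $\pi_0$ and the $A_l$. A policy is *separated* if the distribution of $u_k$ depends only on $k$, $y_k$ and the current value of $z$. This dependence may be arbitrary, and may be designed for the model at hand.

We call $z$ an *information state for $\rho$* if, in every model, the infimum of $\rho(\lambda^\mu)$ over separated policies equals the infimum over all policies. Let $d_n(\rho)$ be the least dimension of an information state, or $\infty$ if there is none.

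Some restrictions on $z$ are unavoidable. A discontinuous map can encode a whole record in one real number, and a map chosen for a single model can number its finitely many histories.

Finally, let $D=d/dt$. For a monic real polynomial $p$ of degree $r\ge0$, put

$$K_p=\{f: p(D)f=0\},\qquad F_p=\{f:p(D)f'=0\}.$$

These are translation-invariant spaces of exponential polynomials, of dimensions $r$ and $r+1$. The *$p$-moments* of a measure $g$ are the numbers $\langle f,g\rangle$, $f\in F_p$. They include its total mass.

A criterion has *type $(p,0)$* if it is a function of the $p$-moments. It has *type $(p,1)$* if it is a function of the $p$-moments and $M$. Its *order* $m(\rho)$ is the least value of $\deg p+\theta$ over its types $(p,\theta)$, or $\infty$ if it has no type. For example, $E$, $J^\gamma$, $M$ and $\rho_\eta$ have types $(D,0)$, $(D-\gamma,0)$, $(1,1)$ and $(D,1)$.

## 3 Criteria with a Finite-Dimensional Information State

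**Theorem 1 (Characterization).** Let $\rho$ be a regular criterion of order $m$, and let $n\ge2$.

(a) If $m<\infty$, then $m(n-1)\le d_n(\rho)\le mn$.

(b) If $m=\infty$, then $d_n(\rho)=\infty$. More precisely, if an information state is allowed dimension $d(k)$ on records of length $k$, then $d(k)\ge(k-1)(n-1)$ for every $k\ge1$.

We first construct information states, and then prove the lower bounds in three steps.

### 3.1 Sufficiency

Let $\rho$ have type $(p,\theta)$, and let $f_1,\dots,f_r$ be a basis of $K_p$. Define

$$v[i]=\big(\langle f_l,\sigma[i]\rangle\big)_{l\le r},\qquad s[i]=M(\sigma[i]).$$

By (2) and translation invariance, $v_{k+1}$ is a linear function of $v_k$ with coefficients determined by $(c_k,A_k)$. Also,

$$s_{k+1}[j]=\max\{s_k[i]+c_k[i]:A_k[i,j]>0\}.$$

We store $s[i]$ as the real number $e^{s[i]}$.

**Theorem 2 (Separation).** If $\rho$ has type $(p,\theta)$, then $v$, together with $s$ when $\theta=1$, is an information state of dimension $(r+\theta)n$. If $p$ has a real root, the dimension can be reduced to $(r+\theta)n-1$.

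*Proof.* We adapt the averaging argument of [8]. For the first claim, put $\ell(h)=1$. For the second, let $\gamma$ be a real root and put $\ell(h)=\sum_i\langle e^{\gamma t},\sigma[i]\rangle$. This is a linear function of $v$, and it is positive unless $\sigma=0$.

Let $z$ consist of $v/\ell$, together with $s$ when $\theta=1$. In the second case $v/\ell$ lies in a fixed hyperplane, so one coordinate can be dropped. Set $z=0$ when $\ell=0$. When $\ell_k>0$, both $z_{k+1}$ and $\ell_{k+1}/\ell_k$ are functions of $(k,z_k,y_k,u_k,y_{k+1})$.

For a policy $\mu$, define

$$\Omega_k^\mu(z,y,u)=\sum_h \ell(h)\,pr(y_0)\prod_{l\le k}\mu_l(u_l\mid h_l).$$

The sum is over all histories $h$ of length $k$, possible or not, with statistic $z$ and last observation $y$. Here $h_l$ denotes a prefix of $h$, $u_k=u$, and a dummy control is used at time $N$.

Let $\hat\mu$ be the separated policy that chooses $u$ with probability proportional to $\Omega_k^\mu(z,y,u)$, and arbitrarily if these numbers all vanish. Under any policy, the sums $\sum_u\Omega_{k+1}(z,y,u)$ are the same linear functions of $\Omega_k$. By induction, $\Omega_k^{\hat\mu}=\Omega_k^\mu$ for all $k$.

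If $f\in F_p$, then $f(\cdot+c)-f\in K_p$ for every $c$. Hence the expected increment of $f(\text{accumulated cost})$ at time $k$ is a linear function of $\Omega_k$ that does not depend on the policy. Summing over $k$ shows that $\lambda^\mu$ and $\lambda^{\hat\mu}$ have the same $p$-moments.

When $\theta=1$, the worst-case cost is the largest value of $s[i]+c_N(y)[i]$ over $i$ and the support of $\Omega_N$. It is therefore also the same. Thus $\rho(\lambda^{\hat\mu})=\rho(\lambda^\mu)$. □

For type $(D,1)$, the reduced statistic is the pair $(\pi,s)$ of [7].

### 3.2 Local Disutilities

From now on, $\rho$ is regular. Fix an interval $I=[t_-,t_+]$ with $0<t_-<t_+$. Let $V_I$ be the space of finitely supported signed measures on $I$ of total mass zero. Let $P_I$ be the convex cone generated by the $\delta_t-\delta_{t'}$ with $t'<t$ in $I$. A law *charges* a set if it gives positive mass to every point of the set.

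We call $g\in V_I$ *neutral on $I$* if there is a finite set $S\subset I$ such that $\rho(\lambda+\epsilon g)=\rho(\lambda)$ whenever $\epsilon\in\mathbb R$ and both $\lambda$ and $\lambda+\epsilon g$ are laws on $I$ that charge $S$.

**Lemma 1.** The neutral directions form a linear subspace $N_I$. For each $g\in N_I+P_I$ there is a finite $S\subset I$ such that $\rho(\lambda)\le\rho(\lambda+\epsilon g)$ whenever $\epsilon>0$ and both arguments are laws on $I$ that charge $S$.

*Proof.* Let $g=g_1+g_2$, where $g_1$ is neutral and $g_2$ is neutral or belongs to $P_I$. Let $S$ contain their supports and the sets that witness neutrality. Along the segment from $\lambda$ to $\lambda+\epsilon g$, the masses of the points of $S$ are bounded away from zero. We can therefore pass from one end to the other by small steps, alternately along $g_1$ and $g_2$, through laws that charge $S$. A neutral step does not change $\rho$. A step along $P_I$ does not decrease it, by (R1). Both claims follow. □

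Let $\mathcal F_I$ be the set of nondecreasing functions $f:I\to\mathbb R$ with $\langle f,g\rangle=0$ for all $g\in N_I$. For $f\in\mathcal F_I$ and a smooth function $\psi$ with compact support in the interior of $I$, put

$$\phi_{f,\psi}(\xi)=\int\psi'(t)f(t+\xi)\,dt. \tag{3}$$

This function is smooth near $\xi=0$. Its *jet* is the sequence of its derivatives of orders $0,1,2,\dots$ at $0$. Let $W$ be the linear span of these jets, over all $I$, $f$ and $\psi$. Since $\phi_{f,\psi}'=\phi_{f,-\psi'}$, the space $W$ is invariant under the left shift of sequences.

**Theorem 3 (Representation).** Suppose that $\dim W<\infty$, and let $p$ be the characteristic polynomial of the left shift on $W$. If laws $\lambda,\lambda'$ have the same $p$-moments and $M(\lambda)\le M(\lambda')$, then $\rho(\lambda)\le\rho(\lambda')$. In particular, $\rho$ has type $(p,1)$.

*Proof.* By the Cayley–Hamilton theorem, $(p(D)\phi_{f,\psi})(0)=0$ for all $f\in\mathcal F_I$ and all $\psi$. This says that $p(D)f'=0$ in the sense of distributions on the interior of $I$. So $f$ agrees there almost everywhere with an element of $F_p$. Since $f$ is monotone, it agrees with that element at every interior point.

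Take $t_+=M(\lambda')$, and take $t_->0$ strictly below both supports. For small $\epsilon\in(0,1)$, the laws $\nu=\delta_{-\epsilon}*\lambda$ and $\nu'=\delta_{-\epsilon}*\lambda'$ lie in the interior of $I$ and have the same $p$-moments. Hence

$$\langle f,\nu-\nu'\rangle=0\qquad\text{for all }f\in\mathcal F_I. \tag{4}$$

Put $Q=N_I+P_I$ and $g_0=\delta_{t_+}-\delta_{t_-}$. We claim that

$$\nu'-\nu+cg_0\in Q\qquad\text{for all }c>0. \tag{5}$$

For every $g\in V_I$, we have $cg_0\pm g\in P_I$ when $c$ is large. If $-g_0\in Q$, it follows that $Q=V_I$, and (5) holds. Otherwise,

$$\Phi(g)=\inf\{c\in\mathbb R:cg_0-g\in Q\}$$

is finite and sublinear. The Hahn–Banach theorem gives a linear functional $L\le\Phi$ with $L(\nu-\nu')=\Phi(\nu-\nu')$. For $g\in Q$ we have $\Phi(-g)\le0$, so $L(g)\ge0$. Therefore $f(t)=L(\delta_t-\delta_{t_-})$ belongs to $\mathcal F_I$. By (4), $\Phi(\nu-\nu')=0$, which proves (5).

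Let $\alpha=\lambda'\{t_+\}/2$. Apply Lemma 1 to $g=\nu'-\nu+\epsilon\alpha g_0$, obtaining a nonempty set $S$. Let $\upsilon$ be the uniform law on $S$, and put

$$\kappa=(1-2\alpha)\delta_{t_-}+\alpha\delta_{t_+}+\alpha\upsilon,$$

$$\lambda'_\epsilon=(1-\epsilon)\nu'+\epsilon\kappa,\qquad \lambda_\epsilon=(1-\epsilon)\nu+\epsilon\kappa-(1-\epsilon)\epsilon\alpha g_0 .$$

Both $\lambda_\epsilon$ and $\lambda'_\epsilon$ are laws on $I$ that charge $S$, and $\lambda'_\epsilon-\lambda_\epsilon=(1-\epsilon)g$. Moreover, $\kappa\preceq\lambda'$ and $\nu'\preceq\lambda'$. Thus

$$\rho(\lambda_\epsilon)\le\rho(\lambda'_\epsilon)\le\rho(\lambda').$$

As $\epsilon\to0$, $\lambda_\epsilon\to\lambda$ weakly, and (R2) completes the proof. □

### 3.3 Test Models

Let $z$ be an information state for $\rho$. We call a record *$\Delta$-small* if $\sum_l\max_i c_l[i]\le\Delta$.

Suppose that two $\Delta$-small records $\omega,\omega'$ have the same length $k\ge1$ and satisfy $z(\omega)=z(\omega')$. Let $\sigma,\sigma'$ be their vectors of measures. Choose a number $t_0>0$ and laws $\nu_{u,i}$ for $u\in\{1,2\}$ and $i\in X$. Put

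$$G_u=\sum_i\sigma[i]*\nu_{u,i},\qquad G'_u=\sum_i\sigma'[i]*\nu_{u,i}.$$

**Lemma 2.** There is a nonnegative measure $R$ on $[t_0,t_0+\Delta]$ with the following property. For every $w\in(0,\frac12]$ and every law $\kappa$, the measures

$$\Lambda(\alpha,\alpha')=w\big[R+\alpha G_1+(1-\alpha)G_2+\alpha'G_1'+(1-\alpha')G'_2\big]+(1-2w)\kappa$$

are laws for $\alpha,\alpha'\in[0,1]$, and

$$\inf_\alpha\rho(\Lambda(\alpha,\alpha))=\inf_{\alpha,\alpha'}\rho(\Lambda(\alpha,\alpha')). \tag{6}$$

*Proof.* We build a model with horizon $k+1$ and a single choice, made at time $k$. The initial observation selects a left branch or a right branch, each with probability $w$. With the remaining probability it selects an absorbing branch whose total cost has law $\kappa$.

In the left branch, the initial distribution, the costs, and the matrices for remaining in the branch are those of $\omega$. The probability missing from each row of these matrices leads to an absorbing observation, with no further stage costs and terminal cost $t_0$. The right branch is built in the same way from $\omega'$. The paths that leave the two branches contribute $wR$ to the law of the total cost.

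At time $k$, the surviving paths of both branches receive the same observation. The controller then chooses $u\in\{1,2\}$. From hidden state $i$, the next observation is drawn from $\nu_{u,i}$, and its value is the terminal cost.

A general policy chooses control 1 with arbitrary probabilities $\alpha$ and $\alpha'$ in the two branches, and yields $\Lambda(\alpha,\alpha')$. A separated policy must have $\alpha=\alpha'$. □

**Lemma 3.** If $i\ne j$ and $I$ contains both $[t,t+2\Delta]$ and $[t',t'+2\Delta]$, then

$$g=\big(\sigma[i]*\sigma'[j]-\sigma[j]*\sigma'[i]\big)*(\delta_t-\delta_{t'})$$

is neutral on $I$.

*Proof.* Put $\bar\sigma=(\sigma+\sigma')/2$, and let $q_i\le1$ be the mass of $\bar\sigma[i]$. Take $t_0=t$ and

$$\nu_{1,i}=\bar\sigma[j]*\delta_t+(1-q_j)\delta_t,\qquad \nu_{1,j}=\bar\sigma[i]*\delta_{t'}+(1-q_i)\delta_t,$$

$$\nu_{2,i}=\bar\sigma[j]*\delta_{t'}+(1-q_j)\delta_t,\qquad \nu_{2,j}=\bar\sigma[i]*\delta_{t}+(1-q_i)\delta_t.$$

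Let all other $\nu_{u,l}$ equal $\delta_t$. Then $G_1-G_2=g/2$ and $G_1'-G_2'=-g/2$. With $\Gamma=R+G_2+G_2'$, which is supported in $I$, we obtain

$$\Lambda(\alpha,\alpha')=w\Gamma+(1-2w)\kappa+\tfrac w2(\alpha-\alpha')g .$$

All separated policies therefore give the same law. If $w<\frac12$, any law $\lambda\ge w\Gamma$ can be written as $w\Gamma+(1-2w)\kappa$. By (6),

$$\rho(\lambda)\le\rho(\lambda+\epsilon g)\qquad\text{for }|\epsilon|\le w/2. \tag{7}$$

Let $S=\operatorname{supp}\Gamma$. On a closed segment in direction $g$ whose endpoints charge $S$, a single $w$ works at every point. Applying (7) in both directions shows that $\rho$ is constant on the segment. □

### 3.4 Necessity

We now construct a family of records on which $z$ must be injective. Fix an integer $r\ge0$ and points

$$0<\xi_1<\dots<\xi_r<\xi_{r+1}=\Delta.$$

The parameters are $a=(a_{il})\in(0,1/n)^{(n-1)\times r}$ and $s\in[0,\Delta]^n$.

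The record $\omega(a,s)$ starts with the uniform $\pi_0$. For $l=r,r-1,\dots,1$ it has a step with cost $\xi_{l+1}-\xi_l$ in the states $i<n$ and cost $0$ in state $n$. The matrix of this step has diagonal entries $\frac12$, entries $a_{il}/2$ in positions $(n,i)$ for $i<n$, and zeros elsewhere. A final step has the identity matrix, cost $\xi_1+s_i$ in the states $i<n$, and cost $s_n$ in state $n$.

These records have length $r+1$, are $2\Delta$-small, and share their zero patterns. With $q=2^{-r}/n$, equation (2) gives

$$\sigma[i]=q\,\delta_{s_i}*\Big(\delta_\Delta+\sum_{l\le r}a_{il}\delta_{\xi_l}\Big)\quad(i<n),\qquad \sigma[n]=q\,\delta_{s_n}. \tag{8}$$

**Lemma 4.** Let $r\le\dim W$ be finite. For all sufficiently small $\Delta$, the points $\xi_l$ can be chosen so that $a\mapsto z(\omega(a,s))$ is injective for each $s\in[0,\Delta]^n$.

*Proof.* Choose triples $(I_j,f_j,\psi_j)$, $j\le r$, whose functions $\phi_j$ in (3) have independent jets. Take $\Delta$ so small that

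$$\operatorname{supp}\psi_j+[-2\Delta,4\Delta]\subset I_j\qquad\text{for all }j.$$

The $\phi_j$ are linearly independent on $(0,\Delta)$. We can therefore choose the $\xi_l$ so that the matrix $[\phi_j(\xi_l)]_{j,l\le r}$ is invertible.

Suppose that $z(\omega(a,s))=z(\omega(a',s))$. Fix $i<n$ and put $g=\sum_l(a_{il}-a'_{il})\delta_{\xi_l}$. By (8),

$$\sigma[i]*\sigma'[n]-\sigma[n]*\sigma'[i]=q^2\,\delta_{s_i+s_n}*g .$$

Apply Lemma 3, with $2\Delta$ in place of $\Delta$, at the points $t-s_i-s_n$ and $t'-s_i-s_n$. It shows that $g*(\delta_t-\delta_{t'})$ is neutral on $I_j$ for all $t,t'\in\operatorname{supp}\psi_j$.

Hence $\langle f_j(t+\cdot),g\rangle$ is constant on $\operatorname{supp}\psi_j$. Integrating against $\psi_j'$ gives $\langle\phi_j,g\rangle=0$. This holds for every $j$, so $g=0$. Since $i$ was arbitrary, $a=a'$. □

The next lemma shows that any dependence on the worst case costs $n-1$ further dimensions.

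**Lemma 5.** Suppose that $\dim W<\infty$, and that $\rho$ does not have type $(p,0)$ for the polynomial $p$ of Theorem 3. For all sufficiently small $\Delta$, if $z(\omega(a,s))=z(\omega(a',s'))$ and $\sum_is_i=\sum_is'_i$, then $s=s'$.

*Proof.* There are laws $\lambda_1,\lambda_2$ with the same $p$-moments and $\rho(\lambda_1)<\rho(\lambda_2)$. Put $b_1=M(\lambda_1)$ and $b_2=M(\lambda_2)$. By Theorem 3, $b_1<b_2$.

Choose a set $Z$ of $\dim F_p$ positive points below both supports, such that restriction from $F_p$ to $\mathbb R^Z$ is bijective. This is possible because the functions in $F_p$ are analytic. Every finitely supported measure $g$ then has the same $p$-moments as a unique signed measure $Tg$ on $Z$.

Let $\nu$ be the uniform law on $Z$. Mix both $\lambda_1$ and $\lambda_2$ with the same small proportion of $\nu$. By (R1) and (R2), this preserves the strict inequality. So we may assume that $\lambda_1$ charges $Z$.

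For $b\ge b_1$, let $\Psi(b)$ be the value of $\rho$ on laws that have worst-case cost $b$ and the $p$-moments of $\lambda_1$. One such law is $\lambda_1+\epsilon(\delta_b-T\delta_b)$ for small $\epsilon>0$. By Theorem 3, $\Psi$ is well defined and nondecreasing. Also, $\Psi(b_1)<\Psi(b_2)$.

Take $2\Delta<b_1-\max Z$, and suppose that $s\ne s'$. There are $i,j$ and $\tau>0$ such that $s_i\ge s'_i+\tau$ and $s'_j\ge s_j+\tau$. Since $\Psi$ is not constant, there is $b\ge b_1$ with $\Psi(b)<\Psi(b+\tau)$. Put

$$t=b-M(\sigma'[i]),\qquad t'=b-M(\sigma[j]).$$

Both numbers exceed $\max Z$. In Lemma 2, take $t_0\in Z$ and, for small $\epsilon>0$,

$$\nu_{1,i}=\nu+\epsilon(\delta_t-T\delta_t),\qquad \nu_{2,j}=\nu+\epsilon(\delta_{t'}-T\delta_{t'}).$$

Let all other $\nu_{u,l}$ equal $\nu$. These laws all have the same $p$-moments. By translation invariance, $G_1$ and $G_2$ have the same $p$-moments, and so do $G'_1$ and $G'_2$. Moreover,

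$$M(G_2)=M(G_1')=b,\qquad M(G_1),\,M(G_2')\ge b+\tau,\qquad M(R)<b_1 .$$

Put $\Gamma=R+G_2+G'_1$ and $\kappa=(\lambda_1-wT\Gamma)/(1-2w)$. For small $w$, this is a law with $M(\kappa)=b_1$. Every $\Lambda(\alpha,\alpha')$ now has the $p$-moments of $\lambda_1$.

The law $\Lambda(0,1)$ has value $\Psi(b)$. Every $\Lambda(\alpha,\alpha)$ gives positive weight to $G_1$ or $G_2'$, and so has value at least $\Psi(b+\tau)$. This contradicts (6). □

*Proof of Theorem 1.* We use invariance of domain: a nonempty open subset of $\mathbb R^{d'}$ has no continuous injection into $\mathbb R^d$ when $d'>d$.

If $m=\infty$, then $\dim W=\infty$ by Theorem 3. Lemma 4, with $r=k-1$ and $s=0$, gives (b).

Now let $m<\infty$. The upper bound is Theorem 2. Let $z$ be an information state of dimension $d$. Lemma 4 shows that $r=\dim W$ is finite and that $r(n-1)\le d$. Let $p$ be as in Theorem 3.

If $\rho$ has type $(p,0)$, then $m\le r$, and we are done. Otherwise $m\le r+1$. Restrict $s$ to the points of $(0,\Delta)^n$ with coordinate sum $n\Delta/2$. By Lemmas 4 and 5, the map $(a,s)\mapsto z(\omega(a,s))$ is injective. Hence $(r+1)(n-1)\le d$. □

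The lower bound in (a) is attained for every $m\ge1$. Take distinct $\gamma_1,\dots,\gamma_m>0$ and a law $\lambda_0$ with $m+1$ atoms, and let

$$\rho(\lambda)=\min_l\,[J^{\gamma_l}(\lambda)-J^{\gamma_l}(\lambda_0)].$$

The $m$ normalized risk-sensitive filters form an information state of dimension $m(n-1)$, and the order is at most $m$. Suppose that $\rho$ has type $(p,\theta)$. If a signed measure $g$ on the atoms of $\lambda_0$ has zero $p$-moments, then $\rho(\lambda_0\pm\epsilon g)=0$ for small $\epsilon$. This forces $\langle e^{\gamma_lt},g\rangle=0$ for all $l$. Since $1,e^{\gamma_1t},\dots,e^{\gamma_mt}$ are independent on any $m+1$ points, $g=0$. Thus $\deg p\ge m$, and the order is $m$.

Condition (R2) cannot be dropped. The best-case cost satisfies (R1) and has infinite order, yet it is minimized by choosing controls uniformly at random.

## 4 Performance, Robustness and Dimension

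Following [7], we regard $E$ as performance and $M$ as robustness. We say that $\rho$ *respects dominance* if $\rho(\lambda)\le\rho(\lambda')$ whenever $E(\lambda)\le E(\lambda')$ and $M(\lambda)\le M(\lambda')$. The mixed criterion does so, while an example in [7] shows that the risk-sensitive criterion does not. No criterion can repair this defect and retain a trade-off without roughly doubling the dimension.

**Theorem 4 (Price of Efficiency).** Let $\rho$ be regular and nonconstant, and let $n\ge2$.

(a) The order of $\rho$ is one if and only if $\rho$ is a function of $E$ alone, of a single $J^\gamma$ with $\gamma\neq0$, or of $M$ alone. In every other case, $d_n(\rho)\ge2n-2$.

(b) If $\rho$ respects dominance and is neither a function of $E$ alone nor of $M$ alone, then $2n-2\le d_n(\rho)\le2n-1$.

*Proof.* The types with $\deg p+\theta=1$ are $(D-\gamma,0)$, with $\gamma$ real, and $(1,1)$. Part (a) follows from Theorem 1.

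In (b), $\rho$ has type $(D,1)$, so Theorem 2 gives the upper bound. It remains to exclude $\rho=\varphi(J^\gamma)$. For any $c>0$, choose a law with three atoms and $J^\gamma=c$. Changing its masses while keeping its mean fixed moves $J^\gamma$ through a neighborhood of $c$, and leaves $\rho$ unchanged. So $\varphi$ would be locally constant on $(0,\infty)$, and $\rho$ would be constant. □

**Theorem 5 (Minimality).** For all $\eta>0$ and $n\ge2$, the mixed criterion (1) satisfies $d_n(\rho_\eta)=2n-1$. Thus the information state $(\pi,s)$ of [7] has the least possible dimension.

*Proof.* The upper bound is Theorem 2. Since $\rho_\eta$ is not a function of $M$ alone, Theorem 3 gives $\dim W\ge1$. Apply Lemma 4 with $r=1$ and $4\Delta\le\eta$. It suffices to show that $z(\omega(a,s))=z(\omega(a',s'))$ implies $s=s'$. Then $z$ is injective on a family with $(n-1)+n$ free parameters.

Suppose, without loss of generality, that $s_i>s_i'$ for some $i$. In Lemma 2, take $w=\frac12$ and $t_0=\Delta$. Let $\nu_{2,j}=\delta_{2\Delta}$ for all $j$, let $\nu_{1,j}=\delta_\Delta$ for $j\ne i$, and let

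$$\nu_{1,i}=(1-\epsilon)\delta_\Delta+\epsilon\delta_t,\qquad t=\eta-M(\sigma'[i]).$$

Choose $\epsilon>0$ so small that $E(\nu_{1,i})<2\Delta$.

Since $M(G_1)>\eta$, the only feasible separated policy yields $\Lambda(0,0)$. The law $\Lambda(0,1)$ is also feasible and has a strictly smaller mean. This contradicts (6). □

We next show that combinations of the risk-neutral and minimax objectives are the only coherent choice. A *coherent risk measure* is a real functional on the bounded random variables of a standard atomless probability space that is monotone, subadditive, positively homogeneous, and satisfies $\rho(C+c)=\rho(C)+c$. It is *law-invariant* if it depends only on the distribution of $C$.

By [14] and [13], every law-invariant coherent risk measure is a supremum of mixtures of conditional values at risk, including the mean and the essential supremum. It inherits from them both (R2) and the inequality

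$$\rho\big(\mathbb E[C\mid\mathcal G]\big)\le\rho(C) \tag{9}$$

for every $\sigma$-field $\mathcal G$. In particular, it defines a regular criterion.

**Theorem 6 (Coherent Criteria).** Let $\rho$ be a law-invariant coherent risk measure, and let $n\ge2$. Then $d_n(\rho)<\infty$ if and only if, for some $\alpha\in[0,1]$,

$$\rho(\lambda)=(1-\alpha)E(\lambda)+\alpha M(\lambda)\qquad\text{for all laws }\lambda. \tag{10}$$

*Proof.* Sufficiency follows from Theorem 2. Conversely, let $d_n(\rho)<\infty$. By Lemma 4, $r=\dim W$ is finite.

By homogeneity, dilation by $c>0$ maps $N_I$ onto $N_{cI}$. Replacing $f(t)$ and $\psi(t)$ in (3) by $f(ct)$ and $\psi(ct)$ replaces $\phi(\xi)$ by $\phi(c\xi)$. So $W$ is invariant under multiplication of the $k$th entry by $c^k$. This map conjugates the left shift to $c$ times itself. The shift is therefore nilpotent, and $p=D^r$.

By Theorem 3, $\rho$ is a function of $M$ and the ordinary moments of orders at most $r$. By translation, this holds for all finitely supported distributions on $\mathbb R$.

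We claim that only $M$ and the mean matter. This is clear if $r\le1$, so assume $r\ge2$. Let $\lambda,\lambda'$ have the same mean and the same worst-case cost. For large $L$, let $g$ be the signed measure on $\{-L,-2L,\dots,-(r+1)L\}$ with the same moments of orders $0,\dots,r$ as $\lambda-\lambda'$.

The moments of orders $0$ and $1$ vanish. Rescaling the Vandermonde system by $L$ shows that the positive and negative parts $g^+$ and $g^-$ have a common mass $\epsilon=O(L^{-2})$. The distributions

$$\lambda_L=\frac{\lambda+g^-}{1+\epsilon},\qquad \lambda'_L=\frac{\lambda'+g^+}{1+\epsilon}$$

have the same worst-case cost and the same first $r$ moments. Hence, by monotonicity,

$$\rho(\lambda_L)=\rho(\lambda'_L)\le\rho(\lambda').$$

Realize $\lambda_L$ by drawing $C$ from $\lambda$ and then, with probability $\epsilon/(1+\epsilon)$, replacing it by an independent draw from $g^-/\epsilon$. Conditioning on $C$ in (9) gives

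$$\rho(\lambda_L)\ge\frac{\rho(\lambda)-(r+1)L\epsilon}{1+\epsilon}.$$

Letting $L\to\infty$ yields $\rho(\lambda)\le\rho(\lambda')$. Symmetry proves the claim.

Let $\alpha$ be the common value of $\rho$ on finitely supported distributions with mean $0$ and maximum $1$. By (9) and monotonicity, $0\le\alpha\le1$. Translation and homogeneity give (10). □

In particular, conditional value at risk at a level strictly between $0$ and $1$ has no finite-dimensional information state, even with two hidden states.

Expected disutilities can be settled in the same way. Let $\rho(\lambda)=\langle f,\lambda\rangle$, where $f:(0,\infty)\to\mathbb R\cup\{+\infty\}$ is nondecreasing and left-continuous. Then, for $n\ge2$, $d_n(\rho)<\infty$ exactly when $f$ agrees with an exponential polynomial on the interval where it is finite. Indeed, such a criterion has a type $(p,1)$. Conversely, suppose that $\rho$ has type $(p,1)$, and let $g$ be a signed measure on that interval with zero $p$-moments. Perturbing a law that charges its support gives $\langle f,g\rangle=0$. Hence $f$ agrees there with an element of $F_p$. The finite-dimensional reduction of [1] therefore extends to exponential polynomials with a hard bound on cost, and no further.

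These conclusions concern filters that are fixed before the model is known. They do not rule out tuning a filter to one model. For example, the entropic value at risk is coherent and is not of the form (10). It is nevertheless an infimum of risk-sensitive criteria plus constants, so in each given model a risk-sensitive controller with a suitable $\gamma$ is nearly optimal (compare [11]).

## 5 Conclusion

For monotone, lower semicontinuous criteria on a finite horizon, a continuous, model-independent information state of bounded dimension exists exactly when the criterion depends on the worst-case cost and finitely many exponential-polynomial moments. The order of the criterion is the number of coordinates needed per hidden state, as the number of hidden states grows. Within this setting, the larger controller found by Coraluppi and Marcus is necessary, and their two objectives generate all law-invariant coherent criteria that admit such a state. It remains open to locate $d_n(\rho)$ exactly between the two bounds of Theorem 1 for a general criterion.
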